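# Root-n estimation in partially functional linear regression over convex symmetric slope classes: a distribution-free characterization

Claude

*Autonomous unpublished manuscript*

## Summary

A response depends linearly on fully observed curves and on $p$ scalar covariates, at most $q$ of which are active. We determine how much must be known about the functional part in order to estimate the scalar coefficients. The slope lies in an arbitrary convex symmetric set. The errors and scalar covariates are sub-Gaussian, and the covariate distribution is otherwise restricted only by a noncollinearity condition on a prescribed set of curves. The answer depends on one sequence $\Delta_k$, the largest margin at which the slopes shatter $k$ of these curves.

Suppose that $q\log(ep)=o(n^{1/2})$. Uniformly over the model, a coefficient can be estimated consistently if and only if $\Delta_k\to0$, and at rate $n^{-1/2}$ if and only if $\Delta_k=O(k^{-1/2})$. With known error variance, a uniform root-$n$ normal limit is attainable if and only if $\Delta_k=o(k^{-1/2})$. If the set of curves is convex and $q\log(ep/q)/n$ is small, we bound the minimax error of the coefficient vector above and below by $\{q\log(ep/q)/n\}^{1/2}+\Delta_k$, for two values of $k$ of order $n$. The lower bound caps $\Delta_k$ at one and loses at most a factor $\log n$. A companion result treats jointly Gaussian data.

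*Some key words:* Balancing weights; Fat-shattering dimension; Functional data; Minimax rate; Semiparametric inference.

## 1. Introduction

Partially functional linear regression estimates scalar effects after adjusting for entire curves. Shin (2009) treated a fixed number of scalar covariates, and Kong et al. (2016) allowed several curves and ultrahigh-dimensional scalar covariates. Using $s_n$ principal components, they obtained the error $O_p[\{(q+s_n)/n\}^{1/2}]$ and a normal limit whose variance includes a term due to estimating eigenfunctions. Their analysis needs separated eigenvalues and polynomially decaying slope coefficients. Lv et al. (2021) obtained the sparse regression rate for kernel classes with polynomial spectral decay. Such conditions are sufficient, and they leave open when an infinite-dimensional covariate really obstructs inference on the scalar effects.

General semiparametric theory also provides sufficient conditions. Robinson (1988) and Chernozhukov et al. (2018) require a second regression, of the scalar covariate on the remaining covariates, to be estimable. Balancing weights avoid this requirement. Kallus (2020) proved their consistency under B-convexity, and Hirshberg & Wager (2021) obtained efficiency under a Donsker condition. Armstrong et al. (2020), following Donoho (1994), proved near-optimality conditionally on the design.

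Conditional optimality does not exclude better estimators that exploit random sampling of the design. Unconditional lower bounds are known for particular models, including Hölder classes (Robins et al., 2009), sparse regression (Cai & Guo, 2017; Bradic et al., 2019) and dense regression in proportional dimension (Lu, 2026). Hu & Simchi-Levi (2026) treat a structure-agnostic model specified by error budgets. Mou et al. (2022) use the fat-shattering dimension in lower bounds for off-policy evaluation with a known assignment mechanism. We are not aware of a necessary and sufficient condition that covers every convex symmetric class.

This paper gives such a condition when the covariate distribution is unrestricted apart from the tail and noncollinearity conditions of §3. Theorem 1 bounds the cost of the functional part by a shattering margin at a single scale, with no entropy integral. Theorem 2 shows that, for a convex set of curves, random sampling can reduce this cost by at most a logarithm when the margins are bounded and regularly varying. Its proof hides a confounded subpopulation behind a randomized one in a sparse random graph. Theorem 3 gives the three exact thresholds stated in the Summary, and applies also to ordinary partially linear models.

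Theorem 4 considers jointly Gaussian data with a bounded slope class and a covariance known up to a factor of two. There, metric entropy of order $t^{-2}$ is necessary for root-$n$ estimation, and is sufficient up to a logarithm that cannot be removed.

## 2. Model and estimation

### 2·1. The shattering margin

We observe independent and identically distributed triples $(X_i,Z_i,Y_i)$ satisfying

$$Y_i=Z_i^{\mathrm T}\gamma+\langle X_i,\beta\rangle+\epsilon_i\qquad(i=1,\ldots,n).\tag{1}$$

Here $Z_i\in\mathbb R^p$, and $X_i$ belongs to a vector space, such as a space of curves or of tuples of curves. The slope $\beta$ belongs to a convex set $\mathcal B=-\mathcal B$ of measurable linear functionals. To ensure measurability of suprema, we assume that $\mathcal B$ has a countable subset that is dense for pointwise convergence. Taking $X_i$ to be the point mass at a covariate $W_i$ gives the ordinary partially linear model, with nuisance term $\beta(W_i)$.

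Let $\mathcal X$ be a nonempty measurable set of curves. Write $\|x\|_{\mathcal B}=\sup_{\beta\in\mathcal B}\langle x,\beta\rangle\in[0,\infty]$, and define

$$\Delta_k=\sup_{x_1,\ldots,x_k\in\mathcal X}\ \inf_{\|a\|_1=1}\Big\|\sum_{j=1}^ka_jx_j\Big\|_{\mathcal B}.$$

This sequence is nonincreasing.

A class of functions $t$-shatters $x_1,\ldots,x_k$ if there are levels $s_j$ such that, for every choice of signs $\sigma_j$, some member $h$ satisfies $\sigma_j\{h(x_j)-s_j\}\ge t$ for all $j$. By Lemma 1, $\Delta_k$ is the supremum of the margins at which $\mathcal B$ shatters $k$ points of $\mathcal X$. It is thus the inverse of the fat-shattering dimension (Alon et al., 1997; Mendelson & Schechtman, 2004).

### 2·2. Estimation

Let $\mathbf Z$ be the $n\times p$ design matrix and $\mathbf Y$ the response vector. For $a,z\in\mathbb R^n$, put $\langle a,z\rangle_n=a^{\mathrm T}z/n$ and $\|a\|_n^2=\langle a,a\rangle_n$. The imbalance of a weight vector is

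$$J(a)=\Big\|n^{-1}\sum_{i=1}^na_iX_i\Big\|_{\mathcal B}.$$

Given $B\ge1$ and $\eta>0$, let $a(z)$ attain

$$V(z)=\max_{\|a\|_\infty\le B}\{2\langle a,z\rangle_n-\|a\|_n^2-2J(a)/\eta\}.\tag{2}$$

These are bounded versions of the minimax linear weights cited in §1. Since $V(z)\ge0$, the maximizer $a=a(z)$ satisfies

$$\langle a,z\rangle_n\ge V(z)/2,\qquad J(a)\le\eta\langle a,z\rangle_n,\qquad V(z)\|a\|_n^2\le\langle a,z\rangle_n^2.\tag{3}$$

Let $\mathcal U_s$ be the union, over supports of size $s$, of $\tau$-nets of the unit vectors on each support, with $|\mathcal U_s|\le(ep/s)^s(3/\tau)^s$. Write $a_u=a(\mathbf Zu)$. With $s=\min(2q,p)$, define

$$\hat\gamma\in\arg\min_{\|g\|_0\le q}\ \max_{u\in\mathcal U_s}|\langle a_u,\mathbf Y-\mathbf Zg\rangle_n|.$$

For a single coordinate, we debias as in Javanmard & Montanari (2014). Let $L=\log(ep)$ and let $e_l$ be the $l$th unit vector. Using only the covariates, choose $b_l\in\mathbb R^n$ with

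$$\|b_l\|_\infty\le C_2,\qquad J(b_l)\le C_2\eta,\qquad\|n^{-1}\mathbf Z^{\mathrm T}b_l-e_l\|_\infty\le C_2(L/n)^{1/2},\tag{4}$$

or take $b_l=0$ if this is impossible. Set $\tilde\gamma_l=\hat\gamma_l+\langle b_l,\mathbf Y-\mathbf Z\hat\gamma\rangle_n$. The values of $B$, $\eta$ and $\tau$ are given in Lemma 3, and $C_2$ is a sufficiently large constant.

## 3. Regularity conditions

Fix $M\ge M_0$ and $0<\rho\le\rho_0$, where $M_0\ge1$ is a large and $\rho_0\le1$ a small absolute constant. Let $\mathcal P$ consist of all distributions satisfying (1) and the following conditions.

(A1) $\beta\in\mathcal B$ and $\|\gamma\|_0\le q$, where $1\le q\le p$.

(A2) $E\{\exp(t\epsilon)\mid X,Z\}\le\exp(Mt^2)$ for all real $t$, and $E\exp\{(u^{\mathrm T}Z)^2/M\}\le2$ for all unit vectors $u$.

(A3) For all unit vectors $u$ and all $g$ in the linear span of $\mathcal B$,
$$E\big[\min\{(u^{\mathrm T}Z-\langle X,g\rangle)^2,1\}\,1(X\in\mathcal X)\big]\ge\rho.$$

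Condition (A3) says that no combination of scalar covariates can be approximated in probability by linear functionals of the curves. It holds for jointly Gaussian covariates if $\mathrm{pr}(X\in\mathcal X)\ge1/2$ and $\mathrm{cov}(Z\mid X)$ has eigenvalues bounded away from zero. It involves all $p$ covariates, and so is not implied by the eigenvalue condition of Kong et al. (2016). The curves need not always lie in $\mathcal X$ or have any moments, and no model is imposed on $E(Z\mid X)$.

Define the minimax error

$$R_n=\inf\Big\{r:\ \inf_{\hat\gamma}\sup_{\mathcal P}\mathrm{pr}(\|\hat\gamma-\gamma\|_2>r)\le1/8\Big\},$$

where the inner infimum is over all estimators. Define $r_n$ in the same way for the single coefficient $\gamma_1$.

## 4. Asymptotic properties

### 4·1. Upper and lower bounds

In Theorems 1 and 2, the positive constants $c$, $c_0$ and $C$ depend only on $M$ and $\rho$. In particular, $\mathcal X$ and $\mathcal B$ may change with $n$. Write $\ell=q\log(ep/q)$.

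**Theorem 1.** *Assume (A1)–(A3) and $\ell\le cn$. For every $t>0$, the following hold with probability at least $1-e^{-t}-4e^{-c_0n/2}$.*

*(a) $\|\hat\gamma-\gamma\|_2\le C[\{(\ell+t)/n\}^{1/2}+\Delta_{\lceil cn\rceil}]$.*

*(b) If also $qL\le cn$, then (4) is feasible for every $l$, and*
$$\max_l|\tilde\gamma_l-\gamma_l-\langle b_l,\epsilon\rangle_n|\le C\{(qL+t)/n+\Delta_{\lceil cn\rceil}\}.$$

**Theorem 2.** *Let $k\ge Cn$ and $\bar\Delta_k=\min(\Delta_k,1)$.*

*(a) For every $\mathcal X$, $r_n\ge\min(\Delta_k,k^{1/2}/n)/4$.*

*(b) If $\mathcal X$ is convex, then $r_n\ge c\bar\Delta_k/\log(e+n\bar\Delta_k^2)$.*

The class $\mathcal P$ contains sparse linear regression with standard normal covariates and errors, whose minimax error is at least $c(\ell/n)^{1/2}$ (Verzelen, 2012). For convex $\mathcal X$ and $\ell\le cn$, it follows that

$$c\Big\{\Big(\frac\ell n\Big)^{1/2}+\frac{\bar\Delta_{\lceil Cn\rceil}}{\log(e+n\bar\Delta_{\lceil Cn\rceil}^2)}\Big\}\ \le\ R_n\ \le\ C\Big\{\Big(\frac\ell n\Big)^{1/2}+\Delta_{\lceil cn\rceil}\Big\}.\tag{5}$$

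We have not closed the logarithmic gap in (5). It does not affect the following thresholds.

**Theorem 3.** *Fix $\mathcal B$ and $\mathcal X$, where $\mathcal X$ need not be convex, and suppose that $q\log(ep)=o(n^{1/2})$.*

*(a) $r_n\to0$ if and only if $\Delta_k\to0$.*

*(b) $r_n=O(n^{-1/2})$ if and only if $\Delta_k=O(k^{-1/2})$.*

*(c) Let $\mathcal P_1\subset\mathcal P$ be the subclass with $\mathrm{var}(\epsilon\mid X,Z)=1$. Then $\Delta_k=o(k^{-1/2})$ if and only if there are statistics $\check\gamma_1$ and $\hat s$, and a constant $A$, such that uniformly over $\mathcal P_1$,*
$$\mathrm{pr}(0<\hat s\le An^{-1/2})\to1,\qquad(\check\gamma_1-\gamma_1)/\hat s\to N(0,1)\ \text{in distribution}.$$
*In that case, for $p=1$, they can be chosen so that uniformly*
$$(n\hat s^2)^{-1}\ge E\{\mathrm{var}(Z\mid X)1(X\in\mathcal X)\}-o_p(1).$$

When $X\in\mathcal X$ almost surely, the last bound says that the asymptotic variance is at most $1/E\{\mathrm{var}(Z\mid X)\}$, the value obtained by Robinson (1988). In the proofs of necessity, the two hypotheses share one marginal distribution for $X$. Knowing that distribution, and hence the principal components, would therefore move none of the thresholds.

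### 4·2. Examples

*Example 1.* Let $\mathcal X$ and $\mathcal B$ be the unit ball of $L^2$, or of a product of copies of $L^2$. Random signs give $\Delta_k\le k^{-1/2}$, and orthonormal curves give equality. Hence $R_n\asymp(\ell/n)^{1/2}$ for $\ell\le cn$, without eigenvalue or smoothness conditions. Nevertheless, no estimator has a uniform normal limit in the sense of Theorem 3(c).

Replacing $\mathcal B$ by any compact convex symmetric set restores that limit. Suppose that $\mathcal B$ lies within $\zeta$ of a subspace of dimension at most $k/2$. Let $a$ be standard normal on the space of vectors for which $\sum a_jx_j$ is orthogonal to this subspace. Then $E\|a\|_1\ge k/3$ and $E\|\sum a_jx_j\|_{\mathcal B}\le\zeta k^{1/2}$, so $\Delta_k\le3\zeta k^{-1/2}$.

*Example 2.* Let $p=1$, and let $\mathcal X$ and $\mathcal B$ be the unit balls of a separable infinite-dimensional Banach space and its dual. Rademacher type $r$ implies $\Delta_k=O(k^{1/r-1})$. If $r_*$ is the supremum of the types, the space contains almost isometric copies of every $\ell_{r_*}^k$ (Maurey & Pisier, 1976), so $\Delta_k\ge k^{1/r_*-1}$. Thus
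$$r_n=n^{1/r_*-1+o(1)}.$$
For $L^r$ with $1<r<2$, the order lies between $n^{1/r-1}/\log n$ and $n^{1/r-1}$. For $L^1$, uniform consistency is impossible.

*Example 3.* Let $p=1$, let $\mathcal X$ be the probability densities on $[0,1]^d$, and let $\mathcal B$ be a Hölder ball of order $\alpha$. Then $\Delta_k\asymp k^{-\alpha/d}$. Disjoint bumps give the lower bound. For the upper bound, choose $a$ to annihilate a piecewise polynomial space of dimension less than $k$. Root-$n$ estimation is possible exactly when $\alpha\ge d/2$, and a uniform normal limit exactly when $\alpha>d/2$. For $\alpha<d/2$, the order of $r_n$ lies between $n^{-\alpha/d}/\log n$ and $n^{-\alpha/d}$.

*Example 4.* Let $\mathcal X$ be the point masses on the positive integers, and let $\mathcal B=\{\beta:|\beta(j)|\le w_j\text{ for all }j\}$ with $w_j=\{j\log(j+1)\}^{-1/2}$. Then $\Delta_k=w_k$, so Theorem 3(c) applies. Since $\sum w_j^2=\infty$, some distribution $(\pi_j)$ has $\sum w_j\pi_j^{1/2}=\infty$, and $\mathcal B$ is not Donsker for it. The Donsker property is therefore not necessary.

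### 4·3. Gaussian curves

The lower bounds above use discrete distributions of curves. The same critical exponent appears for Gaussian curves.

Let $p=1$, let $X$ be a sequence of standardized scores, and let $\mathcal B$ be a bounded convex symmetric subset of $\ell^2$, with $\langle X,\beta\rangle$ defined in mean square. Replace $\mathcal P$ by the class $\mathcal Q$ of centred jointly Gaussian distributions satisfying (1) with $\beta\in\mathcal B$, with $\epsilon$ independent of $(X,Z)$, and with
$$I\preceq\mathrm{cov}(X)\preceq2I,\quad\mathrm{var}(Z)=1,\quad\mathrm{var}(Z\mid X)\ge1/2,\quad\mathrm{var}(\epsilon)\le1.$$
Let $r_n^{\mathrm G}$ be the resulting minimax error. Let $H(t)$ be the logarithm of the size of a smallest $t$-net of $\mathcal B$ in $\ell^2$.

**Theorem 4.** *(a) If $r_n^{\mathrm G}=O(n^{-1/2})$, then $H(t)=O(t^{-2})$ as $t\to0$.*

*(b) If $H(t)=O(t^{-2})$, then $r_n^{\mathrm G}=O(n^{-1/2}\log n)$.*

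*(c) There is a class with $H(t)=O(t^{-2})$ and $r_n^{\mathrm G}\asymp n^{-1/2}\log n$.*

At this entropy, the equation $H(t)=nt^2$ gives the familiar nuisance rate $n^{-1/4}$. The corresponding entropy condition is thus necessary for every class considered here, but it is not sufficient.

## 5. Auxiliary lemmas

Lemma 1 records the standard duality between balancing and shattering; see Mendelson & Schechtman (2004).

**Lemma 1.** *(a) If $\mathcal B$ $t$-shatters $k$ points of $\mathcal X$, then $\Delta_k\ge t$.*

*(b) If $0<t<\Delta_k$, there are linearly independent $x_1,\ldots,x_k\in\mathcal X$ such that every vector in $[-t,t]^k$ equals $(\langle x_j,\beta\rangle)_{j\le k}$ for some $\beta\in\mathcal B$.*

The next two lemmas show that the weights (2) remain correlated with the scalar covariates.

**Lemma 2.** *Let $(X_i,U_i)$ be independent copies of $(X,U)$, with $U$ real, and put*
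$$v_B=\inf_{g\in\mathrm{span}\,\mathcal B}E[\min\{(U-\langle X,g\rangle)^2,B^2\}1(X\in\mathcal X)].$$
*For $B\ge1$ and $0<\zeta<1$ there is $c_0=c_0(B,\zeta)\in(0,1)$ such that, if $\Delta_{\lceil c_0n\rceil}<c_0\eta$, then $V(U_1,\ldots,U_n)\ge v_B-\zeta$ with probability at least $1-e^{-c_0n}$.*

**Lemma 3.** *Assume (A2) and (A3). Take*
$$B=1,\quad c_0=c_0(1,\rho/2),\quad\eta=n^{-1}+\Delta_{\lceil c_0n\rceil}/c_0,\quad C_1=(8M)^{1/2},\quad\tau=\rho/(8C_1),$$
*and suppose that $\eta<\infty$. There is $c_1=c_1(M,\rho)>0$ such that, if $s\le p$ and $s\log(ep/s)\le c_1n$, then with probability at least $1-2e^{-c_0n/2}$, for all $s$-sparse $\delta$,*
$$\|\mathbf Z\delta\|_n\le C_1\|\delta\|_2,\qquad\max_{u\in\mathcal U_s}\langle a_u,\mathbf Z\delta\rangle_n\ge\rho\|\delta\|_2/8,\qquad\max_{u\in\mathcal U_s}J(a_u)\le C_1\eta.$$

Lemmas 4 and 5 construct two priors, indexed by $\sigma=\pm1$, on distributions with $\gamma=\sigma\theta e_1$ and standard normal errors. We write $\mathrm{TV}$ for the total variation distance between the two mixture distributions of the sample.

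Lemma 4 is a collision argument in the manner of Robins et al. (2009). Lemma 5 is the main construction. It uses the local indistinguishability of sparse graphs, an idea familiar from property testing (Goldreich & Ron, 2002).

**Lemma 4.** *If $0<2\theta<\Delta_k$, there are such priors, each giving $\mathcal P_1$ mass at least $1-e^{-k/8}$, with $\mathrm{TV}\le\theta nk^{-1/2}$.*

**Lemma 5.** *Let $\mathcal X$ be convex, $k\ge Cn$ and $\Delta_k>0$. Put $D=\lceil\log(e+n\bar\Delta_k^2)\rceil$ and $\theta=\bar\Delta_k/(8D)$. There are such priors, supported on $\mathcal P_1$, with $\mathrm{TV}\le1/2$.*

The last lemma finds a sub-Gaussian prior on any finite set. Selecting an exponential tilt in this way is related to the measure decompositions of Eldan (2018).

**Lemma 6.** *Let $S$ be a set of $e^k$ points in the unit ball of $\ell^2$, and let $\kappa>0$. There is a distribution on $S$, with mean $\mu$ and atoms at most $e^{4\kappa-k}$, under which $E\exp\langle v,x-\mu\rangle\le\exp\{\|v\|^2/(4\kappa)\}$ for all $v$.*

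## 6. Proofs of lemmas

*Proof of Lemma 1.* For (a), let $\|a\|_1=1$, and let $\beta$ and $\beta'$ realize the signs of $a$ and of $-a$. Then $(\beta-\beta')/2\in\mathcal B$, and its value at $\sum a_jx_j$ is at least $t$.

For (b), choose points for which the infimum defining $\Delta_k$ exceeds some $t'>t$. They are linearly independent. The convex set $\{(\langle x_j,\beta\rangle)_{j\le k}:\beta\in\mathcal B\}$ has support function at least $t'\|a\|_1$. Its closure therefore contains $[-t',t']^k$, and the set itself contains the interior of this cube. ∎

*Proof of Lemma 2.* Apply the minimax theorem to (2), in which $a$ ranges over a compact convex set. Since $\max_{|a|\le B}(2ay-a^2)\ge\min(y^2,B^2)$,
$$V(U_1,\ldots,U_n)\ge B^2\inf_{h\in\mathcal H}n^{-1}\sum_ih^2(X_i,U_i).$$
Here $\mathcal H$ consists of the functions
$$h(x,u)=1(x\in\mathcal X)\,\psi\{(u-\langle x,\beta\rangle/\eta)/B\}\qquad(\beta\in\mathcal B),$$
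and $\psi$ truncates to $[-1,1]$. Each satisfies $B^2E(h^2)\ge v_B$.

If $\mathcal H$ $t$-shatters $k$ points $(x_j,u_j)$, then all the $x_j$ belong to $\mathcal X$. Removing the truncation preserves the shattering inequalities, so $\mathcal B$ shatters the $x_j$ at margin $B\eta t$. Lemma 1 gives $\Delta_k\ge\eta t$.

We use Theorem 1 of Mendelson & Vershynin (2003). There are absolute constants $K_1,K_2>0$ such that, for every probability measure and $0<t<1$, a class bounded by one has an $L^2$ $t$-net of size at most $(2/t)^{K_1d}$. Here $d$ is the largest number of points that the class $K_2t$-shatters.

Take $t=\zeta/(16B^2)$ and $c_0\le K_2t$. The hypothesis on $\eta$ then gives $d<c_0n$. Symmetrization and the maximal inequality for a finite class yield
$$E\sup_{h\in\mathcal H}\Big\{E(h^2)-n^{-1}\sum_ih^2(X_i,U_i)\Big\}\le4t+2\{2K_1c_0\log(2/t)\}^{1/2}\le8t,$$
provided $c_0$ is small enough. By the bounded differences inequality, the supremum exceeds $16t=\zeta/B^2$ with probability at most $\exp(-128nt^2)$. Taking also $c_0\le128t^2$ proves the lemma. ∎

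*Proof of Lemma 3.* By (A2) and Markov's inequality, $\mathrm{pr}(\|\mathbf Zu\|_n^2>2M)\le e^{-n}$ for each unit $u$. A union bound over $1/2$-nets on all supports proves the first inequality with probability at least $1-e^{-n/2}$.

By (A3), Lemma 2 and another union bound, $V(\mathbf Zu)\ge\rho/2$ for all $u\in\mathcal U_s$ with probability at least $1-e^{-c_0n/2}$. Then (3) gives $\langle a_u,\mathbf Zu\rangle_n\ge\rho/4$ and $J(a_u)\le C_1\eta$.

For a unit $s$-sparse $\delta$, choose $u$ within distance $\tau$ on a common support of size $s$. Since $\|a_u\|_n\le1$, we get $\langle a_u,\mathbf Z\delta\rangle_n\ge\rho/4-C_1\tau=\rho/8$. ∎

In the next two proofs, $z\in\{0,1\}$ is the first scalar covariate. The other scalar covariates are standard normal and independent of everything else, so (A2) holds and they carry no information.

To verify (A3), it suffices that $X\in\mathcal X$ and that $z$ is a fair coin given $X$ on an event, determined by $X$, of probability at least $1/64$. Indeed, if $|u_1|\ge1/2$, the coin bounds the expectation in (A3) from below. Otherwise the normal coordinates do so.

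*Proof of Lemma 4.* Take the points of Lemma 1(b) with $t=2\theta$, and let $X$ be uniform on them. Independently label each point free, $0$ or $1$, with probabilities $1/2$, $1/4$ and $1/4$.

At a free point, $z$ is a fair coin and $\langle x_j,\beta\rangle=0$. At any other point, $z$ equals the label and $\langle x_j,\beta\rangle=-2\sigma\theta z$. The regression function is thus $\sigma\theta z$ at free points and $-\sigma\theta z$ elsewhere. With probability at least $1-e^{-k/8}$, at least a quarter of the points are free, and (A3) holds.

The covariates have the same distribution under both priors. Given the covariates, the labels are independent, and a point sampled exactly once is free with probability $1/2$. The distribution of its response does not depend on $\sigma$.

Let $W$ be the number of subjects who share their point with another, so that $E(W)\le n^2/k$. By convexity, the conditional Kullback–Leibler divergence between the responses under the two priors is at most $2\theta^2W$. Pinsker's inequality gives $\mathrm{TV}\le\theta\{E(W)\}^{1/2}$. ∎

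*Proof of Lemma 5. Step 1: the distributions.* Put $N=\lfloor k/2\rfloor$, $m=N/(4D)$ and $\lambda=16n/N$. We can make $\lambda$ as small as we wish by increasing the constant in $k\ge Cn$. Since $D\le1+\log(e+n)$, we have $D^3/N\le C\lambda$.

Take $2N$ of the points of Lemma 1(b), with $t=4\theta D$, and divide them into $N$ left and $N$ right vertices. A labelling $\omega$ gives each vertex one of $4D$ labels, consisting of a type and a level:

- the long type has levels $1,\ldots,2D$;
- the short type has levels $1,\ldots,D$;
- the free type has levels $1,\ldots,D$.

Consider a triple $(j,j',z)$, with $j$ a left vertex, $j'$ a right vertex and $z\in\{0,1\}$. It is admissible if both vertices have the same type and
$$\mathrm{level}(j')-\mathrm{level}(j)=\begin{cases}z,&\text{for the long and short types},\\0,&\text{for the free type}.\end{cases}$$
A subject draws an admissible triple uniformly and has $X=(x_j+x_{j'})/2\in\mathcal X$. By linear independence, $X$ determines $(j,j')$.

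At a long vertex of level $h$, set $\langle x,\beta\rangle=4\sigma\theta(h-D)$ on the left and $-4\sigma\theta(h-D)$ on the right. Set it to zero at all other vertices. Lemma 1 supplies such a slope. The regression function is $-\sigma\theta z$ for the long type and $\sigma\theta z$ for the other two.

Let $\mathcal G$ be the set of labellings in which every label occurs between $m/2$ and $2m$ times on each side. For $\omega\in\mathcal G$, the number $T(\omega)$ of admissible triples lies between $Dm^2$ and $32Dm^2$. At least $Dm^2/2$ of them are free, so (A3) holds.

Give $\omega\in\mathcal G$ prior probability proportional to $T(\omega)^n$. This factor cancels the likelihood's normalizing constant. Given the covariates, the posterior is therefore $Q(\cdot\mid\mathcal G)$, where $Q$ is uniform on all labellings that make every sampled triple admissible. Regard the subjects as edges of a multigraph on the $2N$ vertices. Under $Q$, different connected components are labelled independently.

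*Step 2: small trees carry no information.* Call a component good if it is a tree of diameter at most $D$, and bad otherwise. On a good component, the equations $h(j')-h(j)=z$ have an integer solution, unique up to translation. Let $r\le D$ be its maximum minus its minimum.

The component has $2D-r$ long labellings, $D-r$ short labellings and $D$ free labellings. Under $Q$ it is therefore long with probability exactly $1/2$. The joint distribution of its responses does not depend on $\sigma$.

Let $W$ be the number of subjects in bad components. Replacing $Q(\cdot\mid\mathcal G)$ by $Q$ changes each mixture by at most $E\{Q(\mathcal G^c)\}$ in total variation. The argument of Lemma 4 then gives
$$\mathrm{TV}\le2E\{Q(\mathcal G^c)\}+\theta\{E(W)\}^{1/2}.\tag{6}$$

*Step 3: bad components are rare.* Fix $\omega\in\mathcal G$. Each vertex belongs to at most $4m$ admissible triples. A subject thus touches a given vertex with probability at most $16/N$, and joins a given pair with probability at most $32D/N^2$. The expected number of walks of $i$ distinct subjects starting from a given vertex is at most $\lambda^i$. Summing over components $\mathcal C$, with $|\mathcal C|$ the number of vertices,
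$$E\sum_{\mathcal C}|\mathcal C|^2\le2N/(1-\lambda)\le4N.\tag{7}$$

Now condition on subject 1. If its component is a tree of diameter greater than $D$, a walk of $\lceil D/2\rceil$ other subjects starts at one of its endpoints. This has probability at most $2\lambda^{D/2}\le2e^{-D}$.

If its component contains a cycle, then for some $i\ge1$ a walk of $i$ other subjects starts at one endpoint and ends at an earlier vertex of the walk or at the other endpoint. This has probability at most
$$2\sum_{i\ge1}\lambda^{i-1}\,n(i+1)\,32D/N^2\le C\lambda D/N.$$
Hence
$$E(W)\le2ne^{-D}+C\lambda^2D.\tag{8}$$

*Step 4: the restriction to $\mathcal G$ is negligible.* Fix a side and a label, and count the occurrences of that label in good components under $Q$. At least $N-n$ vertices on that side are isolated, and each has the label with probability $1/(4D)$. Any other vertex in a good component has it with probability at most $1/(2D)$. This is because the component has at least $2D$ labellings, each determined by the label of that vertex.

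The count thus has mean in $[3m/4,5m/4]$, and its variance is at most $\sum_{\mathcal C}|\mathcal C|^2$. Bad components add at most $W$ occurrences. Markov's inequality, Chebyshev's inequality, (7) and (8) give
$$E\{Q(\mathcal G^c)\}\le4E(W)/m+8D(4/m)^2\,4N\le C(\lambda+D^3/N)\le C\lambda.$$

Finally, $D\ge2$ and $n\bar\Delta_k^2e^{-D}\le1$, so $\theta^2E(W)\le1/128+C\lambda^2$. For small $\lambda$, (6) is at most $1/2$. ∎

*Proof of Lemma 6.* Let $\nu$, with mean $\mu$, maximize $\mathrm{Ent}(\nu)+\kappa\|\mu\|^2$ over distributions on $S$, where $\mathrm{Ent}$ is Shannon entropy. Every $\nu'$ with mean $\mu'$ then satisfies
$$\mathrm{Ent}(\nu')+2\kappa\langle\mu,\mu'\rangle+\kappa\|\mu'-\mu\|^2\le\mathrm{Ent}(\nu)+2\kappa\langle\mu,\mu\rangle.$$
By the Gibbs variational principle, $\nu(x)\propto\exp(2\kappa\langle\mu,x\rangle)$, which bounds the atoms. The display now reads $\mathrm{KL}(\nu',\nu)\ge\kappa\|\mu'-\mu\|^2$. Therefore
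$$\log E_\nu\exp\langle v,x-\mu\rangle=\sup_{\nu'}\{\langle v,\mu'-\mu\rangle-\mathrm{KL}(\nu',\nu)\}\le\|v\|^2/(4\kappa).\qquad∎$$

## 7. Proofs of main theorems

*Proof of Theorem 1.* We take $c\le c_0$ and may assume $\eta<\infty$. Apply Lemma 3 with $s=\min(2q,p)$. The weights are bounded and depend only on the covariates, and $\log|\mathcal U_s|\le C\ell$. By (A2), outside a further event of probability $e^{-t}$,
$$\max_u|\langle a_u,\mathbf Y-\mathbf Z\gamma\rangle_n|\le C_1\eta+C\{(\ell+t)/n\}^{1/2}.$$
The same bound holds at the minimizer $\hat\gamma$. By Lemma 3, $\rho\|\hat\gamma-\gamma\|_2/8$ is at most twice this bound, which proves (a).

For (b), let $\mathcal A=\{a:\|a\|_\infty\le1,\ J(a)\le C_1\eta\}$ and $F(z)=\max_{a\in\mathcal A}\langle a,z\rangle_n$. The set $\mathcal A$ is compact, convex and symmetric, so $F$ is a seminorm, and $F(z)\le\|z\|_n$. Put $s_0=\lfloor c_1n/L\rfloor$ and apply Lemma 3 with $s=\min(s_0,p)$.

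We use Maurey's sampling argument. Given $\delta\ne0$, let $\delta'$ be the average of $s_0$ independent vectors, each equal to $\|\delta\|_1\mathrm{sgn}(\delta_l)e_l$ with probability $|\delta_l|/\|\delta\|_1$. Then $\delta'$ is $s$-sparse and has mean $\delta$. Taking expectations over $\delta'$ only,
$$\frac\rho8\|\delta\|_2\le EF(\mathbf Z\delta')\le F(\mathbf Z\delta)+C_1s_0^{-1/2}\|\delta\|_1.$$
The right-hand side is the support function of the compact convex set $n^{-1}\mathbf Z^{\mathrm T}\mathcal A+C_1s_0^{-1/2}[-1,1]^p$. This set therefore contains $\rho e_l/8$, and (4) is feasible.

Finally,
$$|\tilde\gamma_l-\gamma_l-\langle b_l,\epsilon\rangle_n|\le J(b_l)+C_2(L/n)^{1/2}(2q)^{1/2}\|\hat\gamma-\gamma\|_2,$$
and (a) completes the proof. ∎

*Proof of Theorem 2.* Suppose that two priors have $\gamma_1=\pm\theta$, that each gives $\mathcal P$ mass at least $15/16$, and that $\mathrm{TV}\le1/2$. If $r_n<\theta$, the sign of an estimator tests between them with total error less than $1/2$, which is impossible. For (a), apply this to Lemma 4 with $\theta=\min(\Delta_k,k^{1/2}/n)/4$. For (b), use Lemma 5. ∎

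*Proof of Theorem 3.* Theorem 1(b) gives $r_n\le C(n^{-1/2}+qL/n+\Delta_{\lceil cn\rceil})$, which proves sufficiency in (a) and (b).

Letting $k\to\infty$ in Theorem 2(a) gives $r_n\ge\lim_k\Delta_k/4$, proving necessity in (a). Next suppose that $r_n\le An^{-1/2}$ for large $n$. Take $n=\lfloor k/K\rfloor$ with $K>\max(C,16A^2)$. Then $k^{1/2}/(4n)>An^{-1/2}$, so Theorem 2(a) forces $\Delta_k\le4An^{-1/2}=O(k^{-1/2})$. This proves necessity in (b).

For necessity in (c), suppose that $\Delta_k>2bk^{-1/2}$ for some $b>0$ and infinitely many $k$. Apply Lemma 4 with $\theta=bk^{-1/2}$ and $n=\lfloor\lambda k\rfloor$, for fixed $\lambda>0$, so that $\mathrm{TV}\le b\lambda$. Under the positive prior, $\mathrm{pr}(\check\gamma_1\le\theta)\to1/2$. Under the negative prior, its lower limit is at least $\Phi(2b\lambda^{1/2}/A)$, where $\Phi$ is the standard normal distribution function. Thus
$$\Phi(2b\lambda^{1/2}/A)-1/2\le b\lambda,$$
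which is false for small $\lambda$.

For sufficiency, take $\check\gamma_1=\tilde\gamma_1$ and $\hat s=n^{-1/2}\|b_1\|_n$. With probability tending uniformly to one, (4) gives $\langle b_1,\mathbf Ze_1\rangle_n\ge1/2$, and hence $1/(2C_1)\le\|b_1\|_n\le C_2$. With $t=\log n$, the remainder in Theorem 1(b) is $o(n^{-1/2})$. The weights and the conditional third moments of the errors are bounded, so the conditional Berry–Esseen inequality gives the uniform normal limit.

It remains to prove the variance bound for $p=1$. For fixed $B$ and $\zeta$, Lemma 2 applies with $\eta=\zeta n^{-1/2}$ for all large $n$. We may therefore let $B\to\infty$ and $\zeta\to0$ slowly, with $B=o(n^{1/2})$, so that $V(\mathbf Z)\ge v_B-\zeta\ge\rho/2$ with probability tending uniformly to one. With $a=a(\mathbf Z)$, set
$$\check\gamma_1=\frac{\langle a,\mathbf Y\rangle_n}{\langle a,\mathbf Z\rangle_n},\qquad\hat s=\frac{\|a\|_n}{n^{1/2}\langle a,\mathbf Z\rangle_n}.$$
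By (3), the conditional bias is at most $\eta$, while
$$V(\mathbf Z)\le(n\hat s^2)^{-1}\le\|\mathbf Z\|_n^2,\qquad\|a\|_n\ge\rho/(4\|\mathbf Z\|_n).$$
The Berry–Esseen inequality applies again.

Let $f$ be $\langle X,g\rangle$ truncated to $[-B/2,B/2]$. Then
$$(Z-f)^2\le\min\{(Z-\langle X,g\rangle)^2,B^2\}+4Z^21(|Z|>B/2).$$
By (A2), it follows that $v_B\ge E\{\mathrm{var}(Z\mid X)1(X\in\mathcal X)\}-o(1)$ uniformly. ∎

*Proof of Theorem 4.* We first prove (b). Let $\mathcal N$ be an $n^{-1/2}$-net of $\mathcal B$ with $\log|\mathcal N|=O(n)$. Choose $a$ to minimize
$$\max_{\beta'\in\mathcal N}\Big|n^{-1}\sum_ia_i\langle X_i,\beta'\rangle\Big|$$
subject to $\|a\|_n\le2$ and $\langle a,\mathbf Z\rangle_n\ge1/4$.

The weights $Z_i-E(Z_i\mid X_i)$ are independent of the curves, and are feasible with probability tending to one. Conditionally on them, Dudley's entropy bound shows that the objective is $O_p(n^{-1/2}\log n)$. Replacing the true slope by its nearest net point changes the regression vector by $O_p(n^{-1/2})$ in $\|\cdot\|_n$. Hence $\langle a,\mathbf Y\rangle_n/\langle a,\mathbf Z\rangle_n$ has the stated error, uniformly over $\mathcal Q$.

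For the lower bounds, let $Y$, $Z$ and the coordinates of $\xi$ be independent standard normal variables, and put
$$X=gZ+bY+\xi,\qquad b\in\mathcal B,\quad\|g\|\le1/2,\quad\|b\|\le1/2.\tag{9}$$
Gaussian conditioning shows that this distribution belongs to $\mathcal Q$, with
$$\beta=\frac b{1+\|b\|^2},\qquad\gamma=-\frac{\langle g,b\rangle}{1+\|b\|^2}.$$
We condition on $\mathbf Y$ and $\mathbf Z$, and work on the event that both have squared Euclidean norm at most $2n$. Its probability tends to one.

For (a), let $k(t)$ be the logarithm of the largest number of $t/4$-separated points in $\{\beta\in\mathcal B:\|\beta\|\le t\}$. By convexity and symmetry, $k(t)$ is nonincreasing and $H(t/2)\le H(2t)+k(t)$. If $H(t)$ is not $O(t^{-2})$, there are therefore $t\to0$ and finite separated sets of $e^k$ points with $kt^2\to\infty$.

Fix $A>0$, and put $n=\lfloor A/t^2\rfloor$ and $\kappa=(nk)^{1/2}$, so that $n/\kappa\to0$ and $\kappa/k\to0$. Divide the separated set by $t$, and let $w$ be half the difference of two independent draws from Lemma 6. Then $tw\in\mathcal B$, $\|w\|\le1$ and $\mathrm{pr}(\|w\|\ge1/8)\to1$. Use (9) with $g=w/2$ and $b=\sigma tw$. With prior probability tending to one, $-\sigma\gamma\ge t/160$.

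Write $\mathbf Y=\alpha\mathbf Z/\|\mathbf Z\|+\mathbf Y^\perp$, where $\alpha$ is standard normal and $\mathbf Y^\perp$ is orthogonal to $\mathbf Z$. After a rotation of the sample, the curves reduce to
$$y_1=(\|\mathbf Z\|/2+\sigma t\alpha)w+\xi_1,\qquad y_2=\sigma t\|\mathbf Y^\perp\|w+\xi_2,$$
with independent standard normal noises. Dropping $\sigma t\alpha$ changes the distribution by at most $t|\alpha|$ in total variation.

Having dropped it, let $w$ and $w'$ be independent draws from the posterior given $y_1$. Their mutual information is at most that of $w$ and $y_1$, which is at most $n/4$. If they were independent draws from the prior, Lemma 6 would give $E\exp(s\langle w,w'\rangle)\le\exp\{s^2/(8\kappa)\}$ for all $s$. The variational formula for relative entropy thus yields
$$E|\langle w,w'\rangle|\le C(n/\kappa)^{1/2}\to0.$$
The expected chi-squared divergence of $y_2$ given $y_1$ from pure noise is
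$$E\exp(t^2\|\mathbf Y^\perp\|^2\langle w,w'\rangle)-1\le e^{2A}E|\langle w,w'\rangle|\to0.$$
The two signs are asymptotically indistinguishable, so $\limsup n^{1/2}r_n^{\mathrm G}\ge A^{1/2}/160$. Since $A$ is arbitrary, (a) follows.

For (c), index the coordinates by the vertices of the infinite rooted binary tree, and write $|s|$ for the depth of $s$. Let $\mathcal B$ be the symmetric convex hull of the vectors
$$\sum_{s\preceq v}\frac{e_s}{1+|s|},$$
where $v$ is any vertex and the sum runs along the path from the root to $v$. Lifshits (2012) proved that this set can be covered by $2^j$ balls of radius $O(j^{-1/2})$, so $H(t)=O(t^{-2})$.

Choose a uniformly random path, and put $j_0=\lceil2n^{1/2}\rceil$. At its vertices with $j_0<|s|\le n$, set
$$g_s=\frac1{4n^{1/2}},\qquad b_s=\frac\sigma{2(1+|s|)},$$
and set all other coordinates to zero. The vector $b$ is half the difference of two generators, so (9) applies, and $-\sigma\gamma\asymp n^{-1/2}\log n$.

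Two independent paths share at least $i\ge1$ of these vertices with probability at most $2^{-j_0-i}$. Each shared vertex contributes $\|g_s\mathbf Z+b_s\mathbf Y\|^2\le1/2$ to the inner product of the two conditional mean matrices of the curves. For either sign, the chi-squared divergence of the mixture from pure noise is therefore at most
$$\sum_{i\ge1}2^{-j_0-i}e^{i/2}\to0.$$
Thus $r_n^{\mathrm G}\ge cn^{-1/2}\log n$ for large $n$, and (b) gives the matching upper bound. ∎
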